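# Testing Projection-Closed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every class of boolean functions that is closed under projections, namely under substituting constants, variables and negated variables for the inputs, can be tested with a number of queries that is independent of the number of variables. Nothing else is assumed about the class, and the test is non-adaptive and has one-sided error. In fact, the distance of any function from the class can be estimated from its random projections onto a bounded number of variables.

We also prove a converse. Among the classes closed under renaming, negating and fixing variables, those that have a one-sided test are exactly those closed under identifying variables.

The proofs rest on a higher order harmonic analysis of the discrete cube. Its bottom layer consists of the noise stable functions, and every further layer is an extension by a compact abelian group. The argument uses compactness and gives no explicit bound on the number of queries.

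## 1 Introduction

A property test has oracle access to a function $f:\{0,1\}^n\to\{-1,1\}$, and has to learn from few queries whether $f$ is near a given class $\mathcal C$. Let $\mathrm{dist}(f,\mathcal C)$ be the least fraction of values that must be changed to put $f$ in $\mathcal C$. We call $\mathcal C$ *testable* if for every $\epsilon>0$ there is a randomized algorithm, whose number of queries does not depend on $n$, such that

- every member of $\mathcal C$ is accepted with probability at least $2/3$, and
- every $f$ with $\mathrm{dist}(f,\mathcal C)>\epsilon$ is rejected with probability at least $2/3$.

The test is *one-sided* if it never rejects a member, and *non-adaptive* if its queries do not depend on earlier answers. We call $\mathcal C$ *estimable* if such an algorithm can approximate $\mathrm{dist}(f,\mathcal C)$ to within $\epsilon$.

General testability theorems are known in two main settings. Every hereditary graph property is testable [AS08] and estimable [FN07]. The same holds for hereditary affine-invariant properties of functions over a fixed prime field [BFH+13, TiZ22, HL13].

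Most natural classes of boolean functions are not affine-invariant, and they have been treated by separate methods. Fischer, Kindler, Ron, Safra and Samorodnitsky [FKR+04] tested juntas by randomly partitioning the variables. Their method was extended to classes that are approximated by juntas [DLM+07], and the distance from juntas is estimable [DMN19]. Halfspaces were tested by Gaussian analysis [MORS10], and polynomials of low degree by algebra [AKK+05, BSS20, ASS23]. Fischer et al. asked whether harmonic analysis can identify large classes of testable properties. The problem of characterizing the testable properties that are invariant under relabeling the variables is raised again in [BWY15].

### 1.1 Boolean functions and projections

The classes just mentioned share a closure property, which is basic in complexity theory [SV85].

**Definition 1 (projections).** A *projection* is a map $c:\{0,1\}^N\to\{0,1\}^n$, each of whose output bits is a constant, an input bit or a negated input bit. A non-empty class $\mathcal C$ of boolean functions, of all arities, is *projection-closed* if $f\circ c\in\mathcal C$ for every $f\in\mathcal C$ and every projection $c$ into its domain.

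For fixed $s$ and $d$, examples include $s$-juntas, $s$-term DNFs, polynomials of degree $d$ over any ring, and polynomial threshold functions of degree $d$. They also include:

- circuits with $s$ weighted threshold and modular gates of unbounded fan-in;
- networks of $s$ neurons with any prescribed activation functions;
- functions whose $d$-party communication complexity is at most $s$ under every partition of the variables;
- the functions that avoid any given family, finite or infinite, of forbidden projections.

### 1.2 Preview of results

A *balanced* random projection from $\{0,1\}^N$ chooses its output bits independently and uniformly among the $2N+2$ constants and literals.

**Theorem 1 (the main result).** *For every projection-closed class $\mathcal C$ and every $\epsilon>0$ there is an $N$ such that, for every $n$ and every $f:\{0,1\}^n\to\{-1,1\}$, a balanced random projection $c:\{0,1\}^N\to\{0,1\}^n$ satisfies*
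$$\mathrm{dist}(f,\mathcal C)-\epsilon\ \le\ \mathbb E_c\big[\mathrm{dist}(f\circ c,\mathcal C)\big]\ \le\ \mathrm{dist}(f,\mathcal C).$$

#### 1.2.1 Tests and estimators

The function $f\circ c$ can be read with $2^N$ queries, which gives the following.

**Theorem 2.** *Every projection-closed class is estimable, and is testable non-adaptively with one-sided error.*

For the particular classes studied in the works above, those works give explicit and often polynomial query bounds, which Theorem 2 does not recover. Its point is that no junta approximation, noise stability, algebraic description or bound on the size of the class is assumed.

#### 1.2.2 A characterization

**Theorem 3.** *Let $\mathcal C$ be a non-empty class that is closed under permuting, negating and fixing variables, and under adding dummy variables. Then $\mathcal C$ is testable with one-sided error if and only if it is closed under identifying two variables.*

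Negations cannot be dropped. The monotone functions are closed under all the other operations, and they are not testable [FLN+02].

#### 1.2.3 Higher order variation

The junta test of [FKR+04] is analyzed through the *variation* of $f$ on a block of variables, which is its squared distance from the functions that ignore the block. We use the variation on $k+1$ blocks. This is the squared distance from arbitrary combinations of functions, each of which ignores one of the blocks.

In a limit space, the functions whose variation on small random blocks tends to zero generate a $\sigma$-algebra $Z_k$. We show that $Z_k$ is a compact abelian extension of $Z_{k-1}$. We then climb this tower to *repair* a finite function, so that it becomes an exact sample from the limit.

Repair by sampling from a limit comes from [LS10, AT10], and the calculus of ultraproducts from [ES12]. The tower is modeled on the theories of Host and Kra [HK05] and Szegedy [Sze12], from which we borrow rank one modules and the commutator argument. We also use two ideas of Tao and Ziegler, namely concatenation [TZ16] and the use of locally testable polynomials to return from a limit [TZ10].

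Those theories average over a group of translations. The directions of a projection have disjoint supports, so we have no such group, and Gaussian, modular and real polynomial phases all occur together. For two blocks, our box average is essentially the swap norm of Bhangale, Khot, Liu and Minzer [BKLM24], and the case $k=1$ of our structure theory is a qualitative relative of their inverse theorem.

### 1.3 Organization of the paper

Section 2 introduces the variation and the $\sigma$-algebras $Z_k$. Section 3 presents the test, and derives the three theorems from a repair proposition. Section 4 shows that $Z_k$ is generated by characters, and Section 5 determines their distribution on random projections. Section 6 proves the repair proposition, and Section 7 lists open problems. Appendix A proves two estimates on finite cubes.

## 2 Preliminaries

### 2.1 Cubes and polynomials

We identify $\omega\in\{0,1\}^N$ with a subset of $[N]$. A projection $c$ is given by a base point $x$ and disjoint *flip sets* $I_1,\dots,I_N$, where $c(\omega)$ is $x$ flipped on $\bigcup_{l\in\omega}I_l$. We also call $c$ an *$N$-cube*.

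In a *random cube with weights* $w_1,\dots,w_N>0$, the base point is uniform, and each coordinate independently joins $I_l$ with probability $w_l$. We require $w_0=1-\sum_l w_l>0$. The balanced cube has all weights equal to $1/(N+1)$.

Writing $\mathsf J$ for complex conjugation, we set
$$\partial f(c)=\prod_\omega \mathsf J^{|\omega|}f(c(\omega)).$$

For an abelian group $A$, let $\mathrm{Poly}_k^N(A)$ be the group of functions $\sum_{|S|\le k}a_S\prod_{i\in S}x_i$ on $\{0,1\}^N$, with $a_S\in A$. These are exactly the functions whose alternating sums vanish on all $(k+1)$-dimensional faces. Polynomials are preserved by projections, and they lift along surjective homomorphisms. For $N\ge k$ they are generated by the functions $a\mathbf 1_F$, where $F$ is a face of codimension $k$.

### 2.2 Ultraproducts

Limits in $j$ are taken along a fixed non-principal ultrafilter. We use the standard facts on ultraproducts of finite probability spaces (see [ES12]).

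A set given by a sequence of sets is called *internal*. A measurable map into a Polish space is almost everywhere the limit of a sequence of maps, its *representative*. Integrals of bounded functions are limits of integrals. Fubini's theorem holds on the ultraproduct of products, although its $\sigma$-algebra is larger than the product $\sigma$-algebra. In particular, if $f_t$ is $\mathcal B$-measurable for almost every $t$, then so is $\mathbb E_t f_t$, as one sees by testing against functions orthogonal to $L^2(\mathcal B)$.

Throughout, $X$ is an ultraproduct of cubes $\{0,1\}^{n_j}$, and $\|\cdot\|$ is the $L^2$ norm. We write $f\in\mathcal B$ when $f$ is $\mathcal B$-measurable.

**Bundles.** A *bundle* is an ultraproduct of spaces of pairs $(\theta,z)$, where $\theta$ determines a set of *free* coordinates and $z$ is a uniform assignment to them. Fixing $\theta$ gives a *fiber*, which is again an ultraproduct of cubes. To *freeze* a set of free coordinates, chosen independently of $z$ given $\theta$, is to move the set and its values into $\theta$.

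A *configuration* is a random tuple of points of $X$ with independent, identically distributed columns. We require the column distribution to be invariant under complementation, and to give positive probability to constant columns. A configuration is a bundle, whose free coordinates are those on which all the points agree. Random cubes are configurations. So is $X_a^2$, the space of pairs that agree in each coordinate with probability $a\in(0,1)$.

### 2.3 Some known facts

Here $T_\rho$ is the noise operator, and $g^{\le k}$ is the part of degree at most $k$ in the Efron–Stein decomposition.

**(F1)** *Hypercontractivity* [OD14]. On the powers of a fixed finite probability space, for each $\rho\in[0,1)$ there is a $q>2$ with $\|T_\rho g\|_q\le\|g\|_2$. Also $\|g^{\le k}\|_4\le C\|g^{\le k}\|_2\le C^2\|g\|_{4/3}$, where $C$ does not depend on the dimension.

**(F2)** *Reverse hypercontractivity* [OD14]. If $v\ge0$ is bounded and non-zero on $X$, then $\mathbb E[v(x)v(y)]>0$ on every $X_a^2$.

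**(F3)** *It Ain't Over Till It's Over* [MOO10, Theorem 4.9]. Let $V\subseteq X$ have positive measure, and a representative whose maximal influence tends to $0$. Let $B$ be a random set of coordinates of fixed positive density. Then for almost every $(B,x)$, resampling $x$ on $B$ gives a point of $V$ with positive probability.

**(F4)** *Tensorization* [Wit75]. If $(s_i,t_i)$ are independent copies of a pair $(s,t)$, then the maximal correlation between $(s_i)_i$ and $(t_i)_i$ equals that between $s$ and $t$.

### 2.4 Variation

Let $B_0,\dots,B_k$ be disjoint blocks of free coordinates in a bundle. They may be random, in which case we include them in $\theta$. Let $\mathrm{Cyl}(B_0,\dots,B_k)$ be the $\sigma$-algebra generated by the functions that ignore $z_{B_l}$ for some $l$.

**Definition 2 (variation).** $\mathsf{Vr}_f(B_0,\dots,B_k)=\big\|f-\mathbb E[f\mid \mathrm{Cyl}(B_0,\dots,B_k)]\big\|^2$.

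For one block this is the variation of [FKR+04].

Let $y$ be an independent copy of $z$. For $\omega\subseteq\{0,\dots,k\}$, let $z^\omega$ agree with $y$ on $\bigcup_{l\in\omega}B_l$ and with $z$ elsewhere. We call $(z^\omega)_\omega$ a *box*. For random blocks of densities $\delta_l$, it is a random cube with weights $\delta_l/2$. The *box average* $U_f=\mathbb E\prod_\omega\mathsf J^{|\omega|}f(\theta,z^\omega)$ is non-negative, and for bounded $f$,
$$\mathbb E[f\mid\mathrm{Cyl}]=0\iff U_f=0. \tag{1}$$
Indeed, for fixed $y$ every factor with $\omega\neq\emptyset$ ignores a block. Conversely, $k+1$ applications of Cauchy–Schwarz bound by a power of $U_f$ the correlation of $f$ with a product of bounded functions that each ignore a block.

By (1), adding independent randomness to $\theta$ does not change $\mathbb E[f\mid\mathrm{Cyl}]$.

**Lemma 2.1 (monotonicity and sub-additivity).** *In each block, $\sqrt{\mathsf{Vr}_f}$ is monotone and sub-additive.*

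*Proof.* Shrinking a block enlarges $\mathrm{Cyl}$, which gives monotonicity.

Let $B_0$ be the disjoint union of $I$ and $I'$. Let $P$ and $P'$ be the conditional expectations onto $\mathrm{Cyl}(I,B_1,\dots,B_k)$ and $\mathrm{Cyl}(I',B_1,\dots,B_k)$. The range of $P$ is spanned by bounded products $uv$, where $u$ ignores $z_I$ and $v\in\mathrm{Cyl}(B_1,\dots,B_k)$. We have $P'(uv)=vP'u$. As far as $u$ is concerned, $z_I$ is independent randomness, so $P'u$ is measurable with respect to functions that ignore both $I$ and one of $I',B_1,\dots,B_k$. Hence $P'Pf\in\mathrm{Cyl}(B_0,\dots,B_k)$. Finally, $\|f-P'Pf\|\le\|f-P'f\|+\|f-Pf\|$. ∎

### 2.5 The factors $Z_k$

Write $\mathsf{Vr}^k_f(\delta)$ and $U_f^k(\delta)$ for the case of $k+1$ random blocks of density $\delta$. By Lemma 2.1, the first is monotone in $\delta$. The functions for which it tends to $0$ with $\delta$ form a closed subspace of $L^2$ that contains the constants and is closed under Lipschitz maps. They are therefore the $L^2$ space of a $\sigma$-algebra.

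**Definition 3.** This $\sigma$-algebra is denoted $Z_k$. A function is *$k$-null* if $\mathbb E[f\mid Z_k]=0$.

Clearly $Z_{k-1}\subseteq Z_k$, and $Z_0(X)$ consists of the noise stable functions.

**Lemma 2.2 (duality).** *A bounded $f$ is $k$-null if and only if $U^k_f(\delta)=0$ for all $\delta$. In that case $U_f$ also vanishes for blocks of unequal positive densities.*

*Proof.* If all these averages vanish, then by (1) $f$ is orthogonal to $\mathrm{Cyl}$ at every density, and hence to $Z_k$. The last claim follows by shrinking the blocks to a common density.

Conversely, write $U^k_f(\delta_0)=\mathbb E[fD]$, where $D$ is the expectation of $\prod_{\omega\ne\emptyset}\mathsf J^{|\omega|}f(\theta,z^\omega)$ given $(\theta,z)$. It suffices to show that $D\in Z_k$. Intersect the blocks with a random set of density $\delta/\delta_0$, obtaining blocks $B'_l$ of density $\delta$. Let $D'$ be the same expectation, conditioned also on the $B_l'$. It is an average of functions in $\mathrm{Cyl}(B'_0,\dots,B'_k)$. The $B_l'$ reveal the block labels of only a random $\delta/\delta_0$ fraction of the coordinates, so the Efron–Stein decomposition gives $\|D-D'\|^2=O(\delta/\delta_0)$. ∎

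**Lemma 2.3 (locality).**

1. *A bounded function lies in $Z_k$, or is $k$-null, if and only if the same holds on almost every fiber.*
2. *Freezing preserves membership in $Z_k$. If each free coordinate stays free independently with a fixed probability $p>0$, then freezing changes neither membership in $Z_k$ nor $k$-nullity.*
3. *Adding dummy coordinates preserves membership in $Z_k$. Freezing a single coordinate does not change $Z_k$.*

*Proof.* By (1) and Fubini's theorem, both $\mathsf{Vr}$ and $U$ are averages over the fibers. This gives the first item.

A function that ignores a block ignores all its subsets, so freezing preserves $Z_k$. After random freezing, $U^k_f(\delta)$ equals the original $U^k_f(p\delta)$. So bounded null functions stay null, and by approximation all null functions do. The converse implications follow by splitting $f$ into its $Z_k$ part and its null part.

Finally, a function that ignores a block also ignores dummy coordinates added to it, and a given coordinate falls into a block with probability $O(\delta)$. ∎

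In particular, a function of some of the points of a configuration keeps its status, of lying in $Z_k$ or of being $k$-null, when we add the remaining points.

**Lemma 2.4 (concatenation).** *Let $k\ge1$, and let $B_0,\dots,B_k$ be disjoint internal sets of coordinates. If a function on $X$ lies in $Z_{k-1}$ after freezing any one of them, then it lies in $Z_{k-1}(X)$.*

*Proof.* Enlarge $B_0$ so that the sets form a partition. For random blocks $R_1,\dots,R_k$, Lemma 2.1 gives
$$\sqrt{\mathsf{Vr}_f(R_1,\dots,R_k)}\le\sum_{l_1,\dots,l_k}\sqrt{\mathsf{Vr}_f(R_1\cap B_{l_1},\dots,R_k\cap B_{l_k})}.$$
Each term misses some $B_l$, and therefore tends to $0$ with the density. ∎

## 3 The projection test

**The projection test.** Take $N$ from Theorem 1 with accuracy $\epsilon/2$. Read $f\circ c$ for $O(1/\epsilon)$ independent balanced $N$-cubes $c$. Accept if all these functions belong to $\mathcal C$.

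**Properties of the test.** Members of $\mathcal C$ are always accepted. If $\mathrm{dist}(f,\mathcal C)>\epsilon$, then each cube causes rejection with probability at least $\epsilon/2$. To estimate the distance, average $\mathrm{dist}(f\circ c,\mathcal C)$ over $O(1/\epsilon^2)$ cubes. Thus Theorem 1 implies Theorem 2.

Theorem 1 is trivial for the class of all functions. So from now on we fix an $m\ge2$ such that $\mathcal C$ omits some function of $m$ variables. A *reference cube* is a random $m$-cube with all weights $1/(4m)$.

**Lemma 3.1.** *For every $\eta>0$ there is a $\tau>0$ with the following property. If $h:\{0,1\}^n\to[-2,2]$ satisfies $U_h^{m-1}(\frac1{2m})<\tau$, then $|\langle g,h\rangle|\le\eta$ for all $g\in\mathcal C$ on $n$ variables.*

*Proof.* Otherwise we obtain limits $g$ and $h$ with $U_h=0$ and $\langle g,h\rangle\ne0$. By (1), $g\notin\mathrm{Cyl}$. So if $p=\mathbb E[g\mid\mathrm{Cyl}]$, then $r=(1-|p|)/2$ has positive mean.

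Let $b$ be the omitted function. Replacing $g$ by $p$ at one vertex at a time, we get
$$\Pr[\,g(x^\omega)=b(\omega)\text{ for all }\omega\,]=\mathbb E\prod_\omega\frac{1+b(\omega)p(x^\omega)}2\ \ge\ U_r>0 .$$
Hence $b$ is a projection of a member of $\mathcal C$, a contradiction. ∎

### 3.1 Repairable maps

Suppose that $n=n_j\to\infty$, and put $s=2n^3+1$ and $N_j=4ms-1$. We regard functions on $\{0,1\}^{n}$ as functions on $\{0,1\}^{N_j}$ by adding dummy variables. A *standard cube* $e$ is a uniformly random $m$-cube in $\{0,1\}^{N_j}$ whose flip sets all have size $s$. It has two properties.

- For every fixed $e$, if $c$ is a balanced $N_j$-cube in $X$, then $c\circ e$ is exactly a reference cube in $X$.
- The first $n$ coordinates of $e$, denoted $e|_n$, are within $o(1)$ in statistical distance of a reference cube in $\{0,1\}^n$.

For a measurable map $\Phi$ from $X$ to a Polish space $Y$, let $\mu_N$ be the distribution of $\Phi\circ c$, where $c$ is a balanced $N$-cube in $X$.

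**Definition 4 (repairable maps).** The map $\Phi$ is *repairable* if the following holds for every $\epsilon>0$ and every Borel map $H$ from $Y^{\{0,1\}^m}$ to a compact metric space with metric $d$. Let $(H_j)$ represent the function $c\mapsto H(\Phi\circ c)$ on reference cubes. Then there are random maps $\Psi_j:\{0,1\}^{N_j}\to Y$ such that

- **(R1)** the distribution of $\Psi_j$ is absolutely continuous with respect to $\mu_{N_j}$, and
- **(R2)** $\lim_j\mathbb E\, d\big(H(\Psi_j\circ e),H_j(e|_n)\big)\le\epsilon$.

By (R1), $\Psi_j$ obeys exactly every constraint that holds almost surely in the limit. By (R2), it is close to the finite object with which we started.

**Proposition 3.2 (repair).** *Every $Z_{m-1}$-measurable map on $X$ is repairable.*

The proof occupies Sections 4–6. We first show how the proposition implies the main result.

### 3.2 Soundness of the projection test

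**Idea of the proof.** Suppose that large projections of $f$ are close to members of $\mathcal C$. We turn these members into a rule that produces a member of $\mathcal C$ from almost every pattern of a suitable map $\Phi$. We then apply the rule to a repaired pattern.

*Proof of Theorem 1.* Let $d_N(f)=\mathbb E\,\mathrm{dist}(f\circ c,\mathcal C)$. Each vertex of $c$ is uniform and $\mathcal C$ is projection-closed, so $d_N(f)\le\mathrm{dist}(f,\mathcal C)$.

If $N+1$ divides $M+1$, then a balanced $N$-cube can be generated as $c_M\circ e$. Here $c_M$ is a balanced $M$-cube, and $e$ is a uniformly random $N$-cube in $\{0,1\}^M$ with flip sets of size $(M+1)/(N+1)$. Hence $d_N\le d_M$. Below, $M+1$ ranges over the factorials.

If the theorem fails, there are functions $f_j$ with $d_{j!-1}(f_j)<\mathrm{dist}(f_j,\mathcal C)-\epsilon$. Dummy variables change neither side, so we may assume that $n_j\ge j$. Let $f=\lim f_j$ and $\alpha=\lim\mathrm{dist}(f_j,\mathcal C)$. Let $g_M$ be a member of $\mathcal C$ nearest to $f\circ c_M$. Then for all $M$,
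$$\mathbb E\langle g_M,f\circ c_M\rangle\ge1-2\alpha+2\epsilon. \tag{2}$$

For $h:X\to[-1,1]$, write $\tilde h=\mathbb E[h\mid Z_{m-1}]$. We claim that
$$\mathbb E\langle g_M,(h-\tilde h)\circ c_M\rangle\to0\qquad(M\to\infty). \tag{3}$$
Indeed, for all but an $o(1)$ fraction of the reference cubes in $\{0,1\}^M$, their composition with $c_M$ has positive weights of sum at most $1/2$, and so it is a box. By Lemma 2.2, the expected box average of $(h-\tilde h)\circ c_M$ is $o(1)$. Now apply Lemma 3.1.

**The map $\Phi$.** Given $\Phi:X\to[-1,1]^{\mathbb N}$, a dimension $N$, a vertex $y$ and a monomial $V$ in the coordinates of $\Phi\circ c$, let
$$D(x)=\mathbb E\big[V(\Phi\circ c)\mid c(y)=x\big],$$
where $c$ is a balanced $N$-cube. By countably many rounds of adding coordinates, choose a $Z_{m-1}$-measurable $\Phi$ whose coordinates include $\tilde f$ and all the functions $\tilde D$.

**The rule.** Let $u$ be uniform in $\{0,1\}^M$. Take the following weak-$*$ limits along an ultrafilter on $M$, where $g$ ranges over the members of $\mathcal C$ on $N$ variables:
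$$p(t)=\lim_M\mathbb E\big[g_M(u)\mid\Phi(c_M(u))=t\big],\qquad \kappa_N(g\mid q)=\lim_M\Pr\big[g_M\circ e=g\mid\Phi\circ c_M\circ e=q\big].$$
We claim that for every vertex $y$ and $\mu_N$-almost every $q$,
$$\sum_g\kappa_N(g\mid q)\,g(y)=p(q(y)). \tag{4}$$

Integrate both sides against a monomial $V$. The right side gives $\langle p\circ\Phi,D\rangle=\langle p\circ\Phi,\tilde D\rangle$. The left side gives $\lim_M\mathbb E[g_M(u)W]$, where
$$W=\mathbb E_e\big[V(\Phi\circ c_M\circ e)\mid e(y)=u\big].$$

Given $u$ and $c_M(u)=x$, the mean of $W$ is $D(x)$. The remaining randomness is an independent uniform label in $\{0,\dots,M\}$ for each coordinate, and $e$ groups these labels into $N+1$ equal classes. Two independent choices of $e$ give groupings whose maximal correlation tends to $0$ in probability. By (F4), the variance of $W$ tends to $0$. So the left side is $\lim_M\mathbb E\langle g_M,D\circ c_M\rangle$, which equals $\langle p\circ\Phi,\tilde D\rangle$ by (3). This proves (4).

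**Applying the rule.** By (2) and (3),
$$\langle p\circ\Phi,f\rangle=\langle p\circ\Phi,\tilde f\rangle\ge1-2\alpha+2\epsilon.$$
Apply Proposition 3.2 with $H(q)=p(q(0))$, and draw $g_j\in\mathcal C$ from $\kappa_{N_j}(\cdot\mid\Psi_j)$. By (R1) and (4), $\mathbb E[g_j(y)\mid\Psi_j]=p(\Psi_j(y))$ for all $y$. By (R2),
$$\lim_j\mathbb E\langle g_j,f_j\rangle\ge1-2\alpha+\epsilon .$$
But $\langle g_j,f_j\rangle\le1-2\,\mathrm{dist}(f_j,\mathcal C)$ always holds, a contradiction. ∎

### 3.3 The converse

The following argument adapts Proposition 7.1 of [FKR+04].

*Proof of Theorem 3.* Together with identifications, the listed operations generate all projections. So one direction is Theorem 2.

For the other, suppose that $f\in\mathcal C$ but $g(x_1,\dots,x_n)=f(x_1,\dots,x_n,x_n)$ is not in $\mathcal C$. Place the variables of $g$ at random distinct positions among $N$. Since $\mathcal C$ is closed under fixing variables, the resulting function has distance at least $2^{-n}$ from $\mathcal C$.

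A one-sided test for $\epsilon<2^{-n}$ can be made non-adaptive, with a number $Q$ of queries that does not depend on $N$. For any fixed set of queries, with probability at least $1-n2^Q/N$ the position of $x_n$ agrees on all the queries with some unused position. In that case the answers are those of a copy of $f$, and the test must accept. For large $N$, this contradicts its soundness. ∎

## 4 Characters

Fix $k\ge1$. From now on *low* means $Z_{k-1}$-measurable, and *null* means $(k-1)$-null.

Let $\mathcal L$ be the space of low $L^2$ functions on $X^2_{1/2}$, the space of independent pairs. We view them as kernels of Hilbert–Schmidt operators on $L^2(X)$, and write $(K\circ K')(x,y)=\mathbb E_w[K(x,w)K'(w,y)]$.

**Lemma 4.1 (composition).** *Let $K\in\mathcal L$ be bounded. If $K'$ is low, or null, on $X^2_{1/2}$, then $K\circ K'$ is respectively low, or null, on every $X^2_a$. Consequently $\mathcal L$ is closed under composition and adjoints.*

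*Proof.* Add an independent point $w$ to the pair $(x,y)$. By locality, $K(x,w)K'(w,y)$ is low, or null, on the triple. Again by locality, it is orthogonal to all the null, respectively low, functions of $(x,y)$. The last claim follows by symmetry and approximation. ∎

**Lemma 4.2 (edges).** *Consider a box with $k+1$ blocks of density $\delta$, and let $a=1-\delta/2$.*

1. *If $Q$ is bounded and null on $X_a^2$, then $\mathbb E\big[Q(x,x^{\{0\}})\prod_{\omega\not\subseteq\{0\}}g_\omega(x^\omega)\big]=0$ for all bounded $g_\omega$.*
2. *If $h$ is bounded and $k$-null, then $K^*h=0$ for every bounded $K\in\mathcal L$.*

*Proof.* The pair $(x,x^{\{0\}})$ is distributed as $X_a^2$, and freezing $B_0$ is a random freezing in the sense of Lemma 2.3. So $Q$ stays null. Each of the other factors ignores one of $B_1,\dots,B_k$, which proves the first item.

For the second, the box averages of $h\otimes\bar h$ on this frozen bundle are box averages of $h$. So $h\otimes\bar h$ is null on $X_a^2$. Since $a>1/2$,
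$$\mathbb E_w\big|\mathbb E_x[h(x)\overline{K(x,w)}]\big|^2\le\mathbb E_w\,\mathbb E_{(x,x')\in X_a^2}\big[h(x)\overline{h(x')}\,\overline{K(x,w)}K(x',w)\big],$$
and the right side vanishes by locality. ∎

### 4.1 Sectors

For non-zero $u,v\in L^2(X)$, write $u\sim v$ if $u\otimes\bar v\in\mathcal L$. By Lemma 4.1 this relation is symmetric and transitive.

**Definition 5 (sectors and characters).** A *sector* is a class of this relation, together with $0$. A *character* is a function of modulus $1$ that lies in a sector.

We record some immediate properties.

- A sector is a closed subspace, invariant under multiplication by bounded low functions. By locality, the sector of $1$ is $L^2(Z_{k-1})$.
- Distinct sectors are orthogonal, since $(u\otimes\bar u)\circ(v\otimes\bar v)=\langle v,u\rangle\,u\otimes\bar v$.
- If $u$ lies in a sector, then $|u|$ also lies in some sector. Since $|u|$ is not orthogonal to $1$, it is low.
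- The characters form a group, and the sector of a character $\chi$ is $\chi L^2(Z_{k-1})$. Thus a character is either low or null. We denote by $\Gamma$ the group of characters modulo the low ones.
- By Lemma 4.1, $\chi\otimes\bar\chi$ is low on every $X_a^2$. By Lemma 4.2, every bounded member of a sector lies in $Z_k$.

Locality gives two more properties of a bounded member $u$ of a sector.

- *Flips.* Flipping any single input coordinate keeps $u$ in its sector.
- *Restrictions.* For an internal set $S$, let $u_y(x)=u(x_S,y_{\bar S})$. Then $u_y\otimes\overline{u_{y'}}\in\mathcal L$ for almost all $y,y'$.

**Lemma 4.3.** *If $f$ is bounded and $f\otimes\bar f$ is not null on $X^2_{1/2}$, then $f$ is not orthogonal to some sector.*

*Proof.* Let $\mathcal A$ be the $*$-algebra of operators with kernels in $\mathcal L$. Some $K\in\mathcal A$ has $\langle Kf,f\rangle\neq0$. Hence $Ef\ne0$ for a finite rank spectral projection $E$ of $KK^*$.

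A composition of two kernels is an average of product functions, so its $L^2$ norm is its Hilbert–Schmidt norm. In this norm, $E$ is a limit of polynomials in $KK^*$ with no constant term. Thus $E\in\mathcal A$.

Now take a projection $E\in\mathcal A$ of least rank with $Ef\ne0$. Then $E\mathcal AE=\mathbb CE$, since a non-scalar self-adjoint element would split $E$. If $E$ has rank one, then the kernel of $E\circ E$ is some $u\otimes\bar u\in\mathcal L$, and we are done.

Suppose instead that its range contains orthonormal vectors $u_1,u_2$. Then $\mathcal Au_1\perp\mathcal Au_2$, and $Ku_1\mapsto Ku_2$ is an isometry between these spaces. Extend it by zero on the orthogonal complement of $\mathcal Au_1$, obtaining an operator $T$. Both $T$ and $T^*$ commute with $\mathcal A$. Choose a bounded $K\in\mathcal L$ with $h=Ku_1\ne0$. Then $h$ and $Th=Ku_2$ are bounded, $T^*Th=h$, and $T^*h=0$.

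Let $R\in\{T,T^*\}$. Since $R$ commutes with $\mathcal A$, every kernel of the form $Rv\otimes\bar g-v\otimes\overline{R^*g}$ is orthogonal to $\mathcal L$. Composing it with $K$, Lemma 4.1 shows that $RKv\otimes\bar g-Kv\otimes\overline{R^*g}$ is null on every $X_a^2$. By Lemma 4.2, we may therefore move $R$ across an edge of a box, replacing it by $R^*$.

Let $\Lambda(g,g',g'')$ be the box average with these functions at the vertices $\emptyset,\{0\},\{1\}$, and with $h$ elsewhere. For every $\delta$,
$$U^k_h(\delta)=\Lambda(T^*Th,h,h)=\Lambda(Th,Th,h)=\Lambda(h,Th,T^*h)=0 .$$
So $h$ is $k$-null, and Lemma 4.2 gives $\|h\|^2=\langle K^*h,u_1\rangle=0$. This is a contradiction. ∎

**Lemma 4.4.** *Every sector contains a character.*

*Proof.* The moduli of the members of a sector are low. By normalizing and pasting countably many members, we find a member $u$ with $|u|=\mathbf 1_V$, where $V$ contains the support of every member. So a sector contains a character exactly when this maximal support is all of $X$.

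Up to sets of measure zero, $V$ is invariant under flipping any single coordinate. Hence the maximal influence of its representative tends to $0$, and (F3) applies.

Since $u\in Z_k$, we have $U_u^k(\delta)>0$ for some $\delta$. Fix typical blocks, and for $\omega\ne\emptyset$ let $u_{\omega,y}(x)=u(x^\omega)$. By the restriction property, almost all the functions $u_{\omega,y}$ with a given $\omega$ lie in one sector. By (F3), almost every $x$ lies in the support of $u_{\omega,y}$ for a positive measure of $y$. By Fubini's theorem this sector has full support, so it contains a character.

Thus for almost every $y$, the product $\prod_{\omega\ne\emptyset}\mathsf J^{|\omega|}u_{\omega,y}$ is a character times a low function. Since $U^k_u(\delta)>0$, the function $u$ correlates with the conjugate of some such product. So $u$ lies in the sector of a character. ∎

### 4.2 From nearby pairs to independent pairs

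**Proposition 4.5 (structure).** *The $\sigma$-algebra $Z_k(X)$ is generated by $Z_{k-1}(X)$ and the characters. Moreover, if a bounded $f$ is not $k$-null and $(k+1)\delta<1$, then $U^k_f(\delta)>0$.*

*Proof.* Call $f$ *$a$-visible* if $f\otimes\bar f$ is not null on $X^2_a$.

First suppose that $f$ is $\frac12$-visible. By Lemmas 4.3 and 4.4, there is a character $\chi$ with $v=\mathbb E[f\bar\chi\mid Z_{k-1}]\ne0$. The function $h=f\bar\chi\bar v$ differs from $|v|^2$ by a null function. The noise operator annihilates null functions, since its range lies in $Z_0$. So on every $X_a^2$, by (F2),
$$\mathbb E\big[h(x)\overline{h(y)}\big]=\mathbb E\big[|v(x)|^2|v(y)|^2\big]>0.$$
The left side is the integral of $f\otimes\bar f$ against a low function. Hence $f$ is $a$-visible for all $a$.

Next suppose that $f$ is $a$-visible with $a>1/2$. Let $B$ be a random set of density $2a-1$. Take a pair that is equal on $B$, and that agrees with probability $b$ at each other coordinate. This pair is distributed as $X^2_{a'}$, where $a'=2a-1+(2-2a)b$. By locality, $f$ is $a'$-visible if and only if the restriction $f(x_B,\cdot)$ is $b$-visible with positive probability.

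This condition holds for $b=1/2$. By the previous step, applied to the restrictions, it holds for all $b$. So $f$ is $a'$-visible for all $a'\in(2a-1,1)$. Each such step nearly doubles $1-a$, so after finitely many steps $f$ is $\frac12$-visible.

If $f$ is not $k$-null, then by Lemma 4.2 it is $a$-visible for some $a>1/2$. It is therefore $a$-visible for all $a$, and it correlates with a character times a low function. As characters lie in $Z_k$, this proves the first assertion.

For the second, $f$ is $(1-\delta/2)$-visible. So after freezing $B_0$, the function $f(x)\overline{f(x^{\{0\}})}$ is not null on a positive measure of fibers. Use induction on $k$ on these fibers, with density $\delta/(1-\delta)$. The base case is $U^0_f(\delta)=\langle f,T_{1-\delta}f\rangle$, which is positive unless $f$ is $0$-null. ∎

## 5 Characters on random cubes

We now show that on a random cube the characters are determined by the low functions up to a polynomial of degree $k$, and that this polynomial is uniformly distributed. Let $1\le k<m$.

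### 5.1 Equidistribution

**Lemma 5.1.** *Let $\varphi$ be a low map and let $A$ be a compact metrizable abelian group. Let $\psi:X\to A$ be such that $\chi_\gamma=\gamma\circ\psi$ is a null character for every non-trivial $\gamma\in\hat A$. For a random cube $c$ of dimension $N\ge k$, with any weights, the distribution of $(\varphi\circ c,\psi\circ c)$ is invariant under adding elements of $\mathrm{Poly}^N_k(A)$ to $\psi\circ c$.*

*Proof.* By symmetry it suffices to add $a\mathbf 1_F$, where $F=\{\omega_1=\dots=\omega_k=0\}$. The distribution is determined by the expectations of the products $\prod_\omega(v_\omega\chi_{\gamma_\omega})(c(\omega))$, where the $v_\omega$ are bounded functions of $\varphi$. Adding $a\mathbf 1_F$ multiplies such a product by $\gamma(a)$, where $\gamma=\prod_{\omega\in F}\gamma_\omega$. So we must show that the expectation vanishes when $\gamma\ne1$.

The product over $F$ is $\chi_\gamma(c(0))$ times a low function of the configuration $c|_F$. Hence it is null on that configuration.

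For a small $\delta$, generate $c$ by first choosing random blocks $B_1,\dots,B_k$ of density $\delta$. On $B_l$, choose each output bit uniformly from $\{0,1,\omega_l,1-\omega_l\}$, and adjust the weights on the other coordinates accordingly. The $B_l$ are then random blocks of free coordinates of $c|_F$. The values on $B_l$ when $\omega_l=1$ are independent of the values when $\omega_l=0$. So every vertex outside $F$ ignores one of these blocks, and the expectation is $0$. ∎

### 5.2 The derivative of a character

Let $c$ be a random $(k+1)$-cube with weights $1/(4m)$. It is a random string over the alphabet $\Sigma$ of constants and literals. Let $\mathcal V$ be the $\sigma$-algebra generated by the functions $v(c(\omega))$, where $v$ is low and $\omega$ is a vertex.

**Proposition 5.2.** *Every character $\chi$ satisfies $\partial\chi\in\mathcal V$.*

**Idea of the proof.** Call $\chi$ *exact* if $\partial\chi\in\mathcal V$. This depends only on its class in $\Gamma$, and the exact classes form a subgroup. We show that a nearly exact character is exact. We then express $\chi$ through its restrictions to small sets of coordinates, which are nearly exact.

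For an internal set $S$, almost all the restrictions $\chi(x_S,y_{\bar S})$ are characters of one class, which we denote $[\chi]_S\in\Gamma$. By Fubini's theorem, restricting to $S$ and then to $S'$ gives $[\chi]_{S\cap S'}$.

For a function $F$ and a box with $k+1$ blocks, write $\mathsf DF=\prod_\omega\mathsf J^{|\omega|}F(x^\omega)$.

**Lemma 5.3.** *For any disjoint internal blocks $B_0,\dots,B_k$ and almost every $y$, the function $\mathsf D\chi$ is low as a function of $x$.*

*Proof.* Freeze $B_l$, and pair each $\omega\not\ni l$ with $\omega\cup\{l\}$. On almost every fiber, the two functions in a pair are restrictions of $\chi$ to the same set. They have the same class, so their quotient is low. Now apply Lemma 2.4. ∎

We need an estimate, which is proved in Appendix A. On a power $\Sigma^n$ of a finite probability space, form a box from two independent points and a uniformly random partition into $k+1$ blocks. Let
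$$Lg(x)=\mathbb E\Big[\sum_\omega(-1)^{|\omega|}g(x^\omega)\ \Big|\ x\Big].$$

**Lemma 5.4 (linearization).** *Let $|F|=1$ and $\eta=\|F-1\|$, and let $|G|\le2$ and $\|G\|\le\eta$. Then*

1. $\mathbb E\big[(\mathsf DF-1)\overline{G(x)}\big]=\langle L(F-1),G\rangle+O(\eta^{2+\beta})$;
2. $\langle LG,G\rangle\ge\beta\big(\|G\|^2-\|G^{\le k}\|^2\big)$;
3. *every $g$ with $|g|\le2$ satisfies* $\|g^{\le k}\|=O(\|g\|_1^{3/4})$.

*Here $\beta>0$ and the implied constants depend only on $\Sigma$ and $k$.*

These estimates are uniform in $n$, so they hold on the ultraproduct as well.

**Lemma 5.5 (a gap).** *There is an $\eta_0>0$, depending only on $m$, such that if $\partial\chi$ is within $\eta_0$ of $L^2(\mathcal V)$, then $\chi$ is exact.*

*Proof.* Let $R=\partial\chi$. Write $\mathbb E[R\mid\mathcal V]=rv$, where $r\ge0$ and $|v|=1$, and $v=1$ wherever $r=0$. Put $F=R\bar v$, $G=F-r$ and $\eta=\|F-1\|$. Then $G$ is orthogonal to $L^2(\mathcal V)$, and $\|G\|$ is the distance of $R$ from $L^2(\mathcal V)$. Since $\eta^2=2\,\mathbb E(1-r)$ and $\|G\|^2=\mathbb E(1-r^2)$, we have
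$$\eta^2/2\le\|G\|^2\le\eta^2,\qquad\|\mathrm{Re}\,G\|_1\le\eta^2 .$$

Reflecting the cube in any one direction preserves $\mathcal V$ and conjugates $R$. So $\mathrm{Im}\,G$ is odd under each of the $k+1$ reflections. The space $L^2(\Sigma)$ has an orthonormal basis, containing $1$, in which each element is odd under at most one reflection and even under the rest. A product of at most $k$ basis elements cannot be odd under all the reflections, so $(\mathrm{Im}\,G)^{\le k}=0$. Items 2 and 3 of Lemma 5.4 now give
$$\langle LG,G\rangle\ge\beta\eta^2/2-O(\eta^3).$$

Next form a box in the space of cubes, from $c$ and an independent cube $c'$. Fix typical blocks and a typical $c'$. Restrictions of low functions are low, so substituting $c'$ on some of the blocks preserves $\mathcal V$. In particular $\mathsf Dv\in\mathcal V$, and $L$ preserves $L^2(\mathcal V)$. Also, $\mathsf DR$ is a product of values of $\mathsf D\chi$, or of their conjugates, at the vertices of $c$. By Lemma 5.3 it lies in $\mathcal V$.

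Hence $\mathsf DF\in\mathcal V$, and the left side of item 1 vanishes. Since $F-1-G\in\mathcal V$, we get $\langle LG,G\rangle=O(\eta^{2+\beta})$. For small $\eta$, the two bounds force $\eta=0$. ∎

*Proof of Proposition 5.2.* Let $R=\partial\chi$. By Proposition 4.5, $\lambda=\mathbb ER$ is positive.

Let $\sum_TR_T$ be the Efron–Stein decomposition of a representative of $R$. Give coordinate $i$ the weight $\sum_{\min T=i}\|R_T\|^2$, which is its unique-variation in the sense of [FKR+04]. The total weight is at most $1$, and $\|\mathbb E[R\mid c_S]-\lambda\|^2$ is at most the weight of $S$.

Choose $\tau>0$ with $2k\tau<(\lambda\eta_0)^2$. Let $J$ be the set of coordinates of weight above $\tau$, so that $|J|\le1/\tau$. Split the other coordinates into boundedly many parts, each of weight at most $2\tau$.

Let $S$ be a union of at most $k$ parts, and let $\chi_S$ be a character in the class $[\chi]_S$. For almost every fixing of $c$ outside $S$, the function $R$ becomes $\partial\chi_S$ times a function in $\mathcal V$. Averaging, $\mathbb E[R\mid c_S]=v\,\partial\chi_S$ for some $v\in\mathcal V$. Therefore $\|v/\lambda-\overline{\partial\chi_S}\|<\eta_0$, and $[\chi]_S$ is exact by Lemma 5.5.

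If $S$ is a union of more than $k$ parts, apply Lemma 5.3 to a character in $[\chi]_S$, with $k+1$ of these parts as blocks. This expresses $[\chi]_S$ through the classes of smaller unions. By induction, $[\chi]_{\bar J}$ is exact.

Finally, a sector is preserved by single flips and by multiplication by functions of one coordinate. So it is preserved by fixing a coordinate. As $J$ is finite, $[\chi]_{\bar J}$ is the class of $\chi$. ∎

## 6 Proof of the repair proposition

We prove by induction on $k<m$ that every $Z_k$-measurable map is repairable. A Borel function of a repairable map is repairable. By embedding in the Hilbert cube, it is enough to verify Definition 4 for maps $H$ into $[0,1]^r$.

### 6.1 Noise stable maps

Here we write the variables as $\pm1$. A *form* of degree $d$ is a limit of real homogeneous multilinear polynomials of degree $d$ and of bounded norm. By (F1), inner products of such polynomials pass to the limit. On a finite cube,
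$$\mathsf{Vr}^0_f(\delta)=\sum_S\big(1-(1-\delta)^{|S|}\big)|\hat f(S)|^2,$$
so the forms generate $Z_0$.

We use a limit version of the decomposition of [DS14]. A form of degree $1$ is *regular* if it is orthogonal to every single variable. A form of degree $d\ge2$ is *regular* if it is orthogonal to the degree $d$ part of every product of two forms whose degrees are positive and sum to $d$.

Such a degree $d$ part differs from the product by terms of lower degree. So by induction on the degree, and by orthogonalization, every $Z_0$-measurable map is a function of an orthonormal sequence $\Phi=(\xi_1,\xi_2,\dots)$ of single variables and regular forms. Let $\xi_{i,j}$ be their polynomial representatives.

For a regular form of degree at least $2$, all the flattenings of the coefficient tensor have operator norm tending to $0$. Hence the influences of every regular form tend to $0$, as do the norms of its non-trivial contractions. The invariance principle [MOO10] lets us replace the columns of a random cube by Gaussian vectors. A vector of Wiener chaoses with vanishing contractions is asymptotically Gaussian [NP05, PT05].

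Consequently the functions $\xi_i\circ c$ are independent. If $\xi_i$ is regular of degree $d$, then $\xi_i\circ c$ is a centered Gaussian with covariance
$$\Big(w_0+\sum_lw_ly_ly'_l\Big)^d .$$
We call it a *Gaussian polynomial*. Since $w_0>0$, it has a positive density on the space of real polynomials of degree at most $d$.

**The repair.** Let $\nu$ be the distribution of $\Phi\circ c$ on reference cubes. Choose a bounded Lipschitz function $H'$ of the first $t$ coordinates with $\int|H-H'|\,d\nu\le\epsilon$. Let $\rho<1$. Define the coordinates of $\Psi_j$ independently, using the weights of the balanced $N_j$-cube.

- For $i>t$, take a fresh sample of $\xi_i\circ c$.
- For a single variable with $i\le t$, take $\xi_{i,j}$ itself.
- For a regular form with $i\le t$, take $\rho\,\xi_{i,j}+\sqrt{1-\rho^2}\,G_i$, where $G_i$ is a Gaussian polynomial of the same degree.

Each of the first $t$ coordinates is absolutely continuous with respect to its marginal under $\mu_{N_j}$, and the rest have exactly the right distribution. So (R1) holds.

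Given $e$, the expectation of $|H-H'|(\Psi_j\circ e)$ is a fixed bounded function of $(\xi_{i,j}\circ e)_{i\le t}$. Because of the Gaussian smoothing, this function is continuous on the relevant spaces of polynomials. Its $\nu$-mean is at most $\epsilon$, because the smoothing preserves $\nu$. So replacing $H$ by $H'$ costs at most $\epsilon$ in the limit, on each side of (R2). If $\rho$ is close to $1$, the error for $H'$ is at most $\epsilon$. Thus (R2) holds with $3\epsilon$.

### 6.2 Adding a layer of characters

We need the following stability result, which is proved in Appendix A. The *shape* of a cube is the list of the sizes of its flip sets. For a shape $t=(t_0,\dots,t_k)$, let $\mathrm{err}_t(F)$ be the $L^2$ norm of $\partial F-1$ on a uniformly random cube of that shape in $\{0,1\}^n$. Call $t$ *fat* if every $t_l$ is odd and lies between $n/(4m)$ and $n/(3m)$. The faces of a standard cube are fat.

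**Proposition 6.1 (stability).** *Let $\mathbb T_0$ be a closed subgroup of the unit circle, and let $k<m$. For all large $n$ and every fat shape $t$, each $F:\{0,1\}^n\to\mathbb T_0$ is within $O(\mathrm{err}_t(F))$ of $\mathrm{Poly}^n_k(\mathbb T_0)$ in $L^2$. The constants depend only on $m$ and $\mathbb T_0$.*

**The extension.** Let $k\ge1$ and take a $Z_k$-measurable map. By Proposition 4.5, it is a function of countably many low functions and characters. Let $\Gamma_0\le\Gamma$ be generated by the classes of these characters.

The low functions of modulus $1$ form a divisible group, so we can choose representatives $\chi_\gamma$, for $\gamma\in\Gamma_0$, multiplicatively. They define a map $\psi$ from $X$ to the compact dual group $A$ of $\Gamma_0$, to which Lemma 5.1 applies.

By Proposition 5.2, there is a low map $\varphi$ such that the given map is a function of $\Phi=(\varphi,\psi)$, and every $\partial\chi_\gamma$ is a function of the values of $\varphi$ at the vertices. We show that $\Phi$ is repairable.

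Let $c$ be a reference cube, and put $q=\varphi\circ c$ and $P=\mathrm{Poly}^m_k(A)$. The alternating sums of $\psi\circ c$ on all the $(k+1)$-dimensional faces are determined by $q$. So there is a Borel map $\sigma$ such that almost surely
$$\psi\circ c=\sigma(q)+p\quad\text{with }p\in P. \tag{5}$$
By Lemma 5.1, $p$ is uniform in $P$ and independent of $q$.

**Approximating $H$.** Approximate $H(q,\sigma(q)+p)$ by a bounded function $H'(\iota(q),\pi p)$. Here $\iota$ is Borel with finitely many values, $\pi$ is a quotient map from $A$ onto the product of a torus and a finite group, and $H'$ is continuous. By the density of trigonometric polynomials, we can make the error $b(q,p)$ have mean at most $\epsilon$.

**The noise.** Define a random $Q\in\mathrm{Poly}_k^{N_j}(A)$ as follows. The torus coordinates of $\pi Q$ are independent Gaussian polynomials of degree $k$, multiplied by a small $\rho>0$ and reduced modulo $1$. Its finite coordinate is $0$. Given $\pi Q$, the polynomial $Q$ is uniform among the lifts.

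Then $Q$ has a density with respect to the Haar measure. So does $Q\circ e\in P$, whose distribution does not depend on $j$ or $e$, and is invariant under the polynomials with values in $\ker\pi$. Choose $\rho$ so small that adding $Q\circ e$ to any $p$ changes $H'$ by at most $\epsilon$ in expectation.

The functions
$$b_q(\pi p)=\mathbb E_Q\,b(q,p+Q\circ e)$$
are bounded and equicontinuous, so they range in a compact metric space. Their mean over $(q,p)$ is at most $\epsilon$.

**The repair.** Apply the induction hypothesis to $\varphi$, with the map $q\mapsto(\iota(q),\pi\sigma(q),b_q)$ and accuracy $\epsilon_1$. This gives maps $\Psi_j$. Draw $\psi'_j$ from the conditional distribution, under $\mu_{N_j}$, of the $\psi$ part given that the $\varphi$ part is $\Psi_j$.

The pair $(\Psi_j,\psi'_j)$ satisfies (R1). Put $\hat q=\Psi_j\circ e$. By (5), almost surely $\psi_j'\circ e-\sigma(\hat q)\in P$ for every standard cube $e$.

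We identify functions of the reference cube with their representatives, evaluated at $e|_n$. We write $\approx$ for a difference that tends to $0$ in probability when we take the limit in $j$ and then let $\epsilon_1\to0$. Let $(\psi_j)$ represent $\psi$.

Since $\pi\sigma(\hat q)\approx\pi\sigma(q)$, the alternating sum of $\pi(\psi_j-\psi'_j)$ on a $(k+1)$-dimensional face of $e$ is $\approx0$. Apply Proposition 6.1 to each circle or cyclic factor of the image of $\pi$, and lift the resulting polynomial. We obtain $P_j\in\mathrm{Poly}_k^{N_j}(A)$, depending measurably on the sample, such that $\pi(\psi'_j+P_j)\approx\pi\psi_j$ at a random point. Hence
$$\hat p=(\psi_j'+P_j)\circ e-\sigma(\hat q)\in P\quad\text{satisfies}\quad\pi\hat p\approx\pi p.$$

The repaired map is $(\Psi_j,\ \psi'_j+P_j+Q)$, with $Q$ independent of everything else.

By Lemma 5.1, $\mu_{N_j}$ is uniform on each coset of $\mathrm{Poly}_k^{N_j}(A)$. We have moved within a coset, and $Q$ has a density. So (R1) still holds.

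For (R2), replacing $H$ by $H'$ on the repaired map costs $b_{\hat q}(\pi\hat p)\approx b_q(\pi p)$ in expectation over $Q$, and this has mean at most $\epsilon$. Removing $Q$ costs at most $\epsilon$. Then $H'(\iota(\hat q),\pi\hat p)\approx H'(\iota(q),\pi p)$, and returning from $H'$ to $H$ costs at most $\epsilon$. So for small $\epsilon_1$, (R2) holds with $4\epsilon$.

This completes the induction and the proof of Proposition 3.2, and with it the proofs of Theorems 1–3. ∎

## 7 Open problems and remarks

**Explicit bounds.** Our proof gives no bound on $N$. Suppose that $\mathcal C$ is defined by finitely many forbidden projections. Is there a test whose number of queries is polynomial in $1/\epsilon$?

**Other product spaces.** The junta test of [FKR+04] works over every product space, with a number of queries that does not depend on the measure. Our use of (F1)–(F3) relies on the uniform measure over a fixed alphabet. Which classes have tests that are uniform over all product measures?

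**Two-sided tests.** Theorem 3 concerns one-sided error. It would be interesting to know whether the structure found in Sections 4 and 5 also yields a characterization for two-sided error.

## A Proofs of Lemma 5.4 and Proposition 6.1

*Proof of Lemma 5.4.* Let $g=F-1$, so that $\bar F=1-g-|g|^2$. Expanding the product,
$$\mathsf DF-1=\sum_\omega(-1)^{|\omega|}g(x^\omega)+O\Big(\sum_{\omega\ne\emptyset}\big(|g(x^\omega)|^2+|g(x)||g(x^\omega)|\big)\Big).$$
Put $h=|g|+|G|$, so that $h\le4$ and $\|h\|\le2\eta$. After multiplication by $|G(x)|$, each error term has mean at most $\langle h^2,T_\rho h\rangle$ for some $\rho\le k/(k+1)$. Take $q>2$ from (F1), with dual exponent $q'<2$. Then
$$\langle h^2,T_\rho h\rangle\le\|h^2\|_{q'}\|h\|_2=O(\eta^{1+2/q'}),$$
which proves item 1.

The operator $L$ multiplies the Efron–Stein component of a set $T$ by the probability that $T$ meets all the blocks. This probability is at least $(k+1)^{-(k+1)}$ when $|T|>k$, which proves item 2. Item 3 follows from (F1). ∎

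*Proof of Proposition 6.1.* We adapt the induction on dimension of [BKS+10, BSS20] to the $L^2$ metric. Let $\mathrm{d}(F)$ be the distance of $F$ from the polynomials.

**Comparing shapes.** We claim that $\mathrm{err}_{t'}(F)=O(\mathrm{err}_t(F))$ for every shape $t'$ and every fat shape $t$.

The derivative is multiplicative along consecutive flips in one direction. So by splitting the flip sets $I_l$ into boundedly many pieces, we may assume that $|I_l|\le t_l$. Choose disjoint sets $R_l\supseteq I_l$ of size $3t_l$. Since $t_l$ is odd, $I_l$ is the symmetric difference of two or three subsets of $R_l$ of size $t_l$. Thus $\partial F$ on any cube is a product of boundedly many derivatives on cubes of shape $t$. Applying a random symmetry of $\{0,1\}^n$ proves the claim.

**A recursive test.** Start from $n$ singletons, and merge two uniformly random parts until $k+2$ parts remain. Use $k+1$ of them, chosen at random, as flip sets, with a uniform base point. Let $\Delta(F)=\mathbb E|\partial F-1|^2$ for this cube. By construction, $\Delta(F)$ is the average of $\Delta$ over the restrictions of $F$ to the $n(n-1)$ hyperplanes $x_i\oplus x_j=b$.

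The sizes of the parts form a uniformly random composition of $n$ [Kin82]. So for large $n$ the shape is fat with probability bounded away from $0$. It follows that $\Delta=O(\mathrm{err}_t^2)$, and that $\mathrm{err}_{t'}^2=O(\Delta)$ for all $t'$. In particular $\|\mathsf DF-1\|=O(\sqrt\Delta)$.

The same bound holds for the derivative in any fixed coordinate directions $i_0,\dots,i_k$. To see this, take the flip sets of a box with these coordinates removed. Flipping $i_l$ amounts to flipping $I_l\cup\{i_l\}$ and then $I_l$. Each of the resulting $2^{k+1}$ cubes is a box conditioned on an event of constant probability.

**A gap.** We claim that there is a constant $\eta_1>0$ such that $\mathrm d(F)\le\eta_1$ implies $\mathrm d(F)=O(\sqrt\Delta)$.

Divide $F$ by a nearest polynomial, so that $\eta=\|F-1\|=\mathrm d(F)$, and let $G=F-1$. If $\mathbb T_0$ is finite, then $\|G\|_1=O(\eta^2)$. If it is the whole circle, then $\|\mathrm{Re}\,G\|_1=\eta^2/2$, and minimality gives $(\mathrm{Im}\,G)^{\le k}=0$. In both cases, Lemma 5.4 yields
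$$\beta\eta^2-O(\eta^3)\le O(\eta\sqrt\Delta)+O(\eta^{2+\beta}),$$
and the claim follows.

**Gluing.** Suppose that more than $K$ hyperplane restrictions of $F$ are within $\eta$ of polynomials, where $K=K(k)$ is large. A graph with many edges contains a large matching or a large star. So among these hyperplanes there are $k+1$, say $x_{i_l}=x_{j_l}\oplus b_l$, such that the $i_l$ are distinct and different from all the $j_{l'}$.

Let $r_\omega$ be the projection that sets $x_{i_l}$ to $x_{j_l}\oplus b_l$ for all $l\in\omega$. The product $\prod_\omega\mathsf J^{|\omega|}F(r_\omega x)$ is either $1$ or a derivative in the directions $i_0,\dots,i_k$. So it is within $O(\sqrt\Delta)$ of $1$. For $\omega\neq\emptyset$, the point $r_\omega x$ is uniform on at least a $2^{-k}$ fraction of one of the hyperplanes. So $F\circ r_\omega$ is within $O(\eta)$ of a polynomial. Hence $\mathrm d(F)=O(\eta+\sqrt\Delta)$.

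**The induction.** Fix a large $n_0\ge2K$, and set
$$\tau_n=\tau\prod_{i=n_0+1}^n\Big(1-\frac K{i(i-1)}\Big)\ \ge\ \tau/2.$$
We show that for small $\tau$ and all $n\ge n_0$, $\Delta(F)<\tau_n$ implies $\mathrm d(F)\le\eta_1$.

For $n=n_0$ this follows by compactness, since $\Delta$ vanishes only on polynomials. For $n>n_0$, Markov's inequality gives more than $K$ hyperplanes on which $\Delta<\tau_{n-1}$. By induction and the gap, these restrictions are within $O(\sqrt\tau)$ of polynomials. Gluing gives $\mathrm d(F)=O(\sqrt\tau)$, which is at most $\eta_1$ for small $\tau$.

Thus $\mathrm d(F)=O(\sqrt\Delta)$ whenever $\Delta<\tau/2$. For larger $\Delta$ this bound is trivial. ∎
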